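# Minimum Cost Submodular Cover with Sublinearly Many Queries: A Nearly Tight Trade-off for Unit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many value queries are needed to approximate Minimum cost Submodular Cover (MSC) for a monotone utility on $n$ elements. For fixed $\delta>0$ and $(1+\delta)(1+\ln\frac1\epsilon)\le\alpha\le n$, we give a randomized $(\alpha,1-\epsilon)$-bicriteria algorithm for general costs that uses one pass and $O(n)$ memory. For unit costs, when the optimal size $k$ is known within a factor of two, it makes
$$\tilde O\Big(\frac n{\alpha^2}+\frac n{\alpha k}+\sqrt{\frac{nk}\alpha}\Big)$$
queries, where $\tilde O$ hides powers of $\log(2\alpha/\epsilon)$. We prove a lower bound that matches up to polylogarithmic factors when $\epsilon\le1/2$ and $\alpha k\le2^{-16}n$. For general costs and $1/n\le\epsilon\le1/2$, with no estimate of the optimum, the algorithm attains the $(1/\epsilon,1-\epsilon)$ guarantee of Tran et al. with $\tilde O(\epsilon n)$ queries instead of $O(\frac n\epsilon\log\frac n\epsilon)$.

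**Keywords:** Submodular Cover, Approximation Algorithm, Query Complexity

## 1 Introduction

An instance of MSC consists of a ground set $V$ of size $n$, a monotone submodular function $f$, positive additive costs $c$, and a threshold $0<T\le f(V)$. We seek a cheapest set of value at least $T$, and write $\mathsf{opt}$ for its cost. The problem models data summarization and seed selection in networks, where evaluating $f$ is often the main expense.

Tran, Pham, Trung and Nguyen [13] gave a deterministic $(1/\epsilon,1-\epsilon)$-bicriteria algorithm, StrMSC. It uses $O(n)$ memory, $O(\frac1\epsilon\log\frac n\epsilon)$ passes and $O(\frac n\epsilon\log\frac n\epsilon)$ queries. Greedy methods reach the smaller cost factor $O(\log\frac1\epsilon)$, for unit costs with nearly linear query complexity [4]. A large factor such as $1/\epsilon$ should therefore allow far fewer queries. The known way to trade quality for queries is to merge elements into blocks [9]. Its saving is linear in the loss, which suggests about $n/\alpha$ queries for cost factor $\alpha$.

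We show that the saving can be quadratic, and determine for unit costs when this happens. **Our contributions** are the following.

- **An algorithm for general costs (Theorem 1).** It attains any cost factor $\alpha$ between $(1+\delta)(1+\ln\frac1\epsilon)$ and $n$ with probability at least $3/4$. Its query bound is always $\tilde O(n/\alpha)$. For unit costs with $k\le\mathsf{opt}\le2k$ and $k$ given, the bound is $\tilde O(n/\alpha^2+n/(\alpha k)+\sqrt{nk/\alpha})$.
- **A nearly matching lower bound (Theorem 2).** In that unit-cost setting, with $\epsilon\le1/2$ and $\alpha k\le2^{-16}n$, all three terms are necessary up to a factor $O(\log n)$. The first and third are necessary even for additive utilities.

The quadratic term dominates for $\alpha\le k\le n/\alpha^3$. For example, with constant $\epsilon$ and $\alpha=k=n^{1/4}$, the query complexity is $\sqrt n$ up to logarithmic factors, whereas $n/\alpha=n^{3/4}$.

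Unlike StrMSC, our algorithm is randomized. Like StrMSC, it stores the ground set, which is why one pass suffices. We make no claim about sublinear memory.

The main idea is to search for a useful element inside a large random group. Suppose its gain is $\alpha$ times that of a typical element. It then outweighs the total gain of about $\alpha$ others, but it outweighs the random fluctuation of about $\alpha^2$ others. Repeatedly keeping the better half of the group therefore isolates it. Two things can prevent this: the other gains may be heavy-tailed, or the group may overlap with the useful elements. We show that in both cases some random set is itself worth buying.

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Works

Wolsey [15] proved a logarithmic guarantee for the greedy algorithm, which makes $O(n^2)$ queries. For unit costs, Chen and Crawford [4] obtained cost factor $O(\log\frac1\epsilon)$ with $O(n\log^2\frac1\epsilon\log\mathsf{opt})$ queries by sampling. Chen, Chen and Crawford [5] obtained a factor of the same order with general costs and partition constraints, with a nearly quadratic query bound. Our acceptance rule is a density threshold, as in [2,13]. Our initial estimate of $\mathsf{opt}$ is that of Ran, Zhang and Tang [12].

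For cardinality-constrained maximization, Kuhnle [9] and Li et al. [10] gave linear-query algorithms and lower bounds based on a hidden element. We reuse that construction for the term $n/(\alpha k)$. Kuhnle also used blocks to divide the query count and the approximation ratio by the same factor. Peng and Rubinstein [11] proved a nearly linear query lower bound for constant-factor maximization, even for additive functions.

Two of our tools come from adaptive sensing. Locating a spike by comparing halves is the compressive binary search of Davenport and Arias-Castro [6]; see also [8]. Our coordinate-wise divergence argument follows Arias-Castro, Candès and Davenport [1]. We also use the self-bounding property of submodular functions [14]. In our setting the measurements are nonlinear, and the noise comes from an arbitrary instance, so the algorithm must control it.

## 3 Preliminaries

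We assume $f(\emptyset)=0$ and that an oracle returns exact values of $f$ on arbitrary sets. Write $f(X|S)=f(S\cup X)-f(S)$. Submodularity means that $f(e|A)\ge f(e|B)$ whenever $A\subseteq B$ and $e\notin B$. The algorithm replaces $f$ by $\min\{f,T\}$, which is again monotone and submodular.

A set $S$ is an **$(\alpha,1-\epsilon)$-bicriteria solution** if $c(S)\le\alpha\,\mathsf{opt}$ and $f(S)\ge(1-\epsilon)T$. Let $O$ be an optimal solution, and let $\mathsf{opt}_\epsilon\le\mathsf{opt}$ be the least cost of a set of value at least $(1-\epsilon)T$. For $b>0$ define
$$L=1+\ln\frac1\epsilon,\qquad \nu(b)=\sum_{e\in V}\min\Big\{1,\frac{c(e)}b\Big\},\qquad \kappa(b)=1+\max\{|X|:c(X)\le b\}.$$
The function $\nu$ is nonincreasing, with $\nu\le n$ and $\nu(b/2)\le2\nu(b)$. The function $\kappa$ is nondecreasing, with $\kappa\le2n$. Any $\kappa(b)$ elements cost more than $b$, so $\kappa(xb)=O(x\kappa(b))$ for $x\ge1$.

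We use two standard inequalities; see [3].

- **Efron–Stein.** If $Y$ is a uniformly random subset of $X$, then every set function $g$ satisfies $\operatorname{Var}g(Y)\le\frac14\sum_{e\in X}\mathbb E[g(e|Y-e)^2]$.
- **Harris [7].** Two events that are both nondecreasing in the same independent real variables are nonnegatively correlated.

For every constant $p$ and all $\beta\ge1$, considering $n\ge\beta^4$ and $n<\beta^4$ separately gives
$$\log^p(2n)=O\big(n/\beta^2+\log^p(2\beta)\big).\tag{1}$$
Hidden constants may depend on the fixed parameter $\delta\in(0,1]$.

## 4 Proposed Algorithm

**Algorithm description.** The main component is a procedure $\mathrm{Test}(b,\beta)$, defined for $\beta\ge(1+\delta)^2L$. It treats $b$ as an upper bound on $\mathsf{opt}$ and looks for a solution of cost at most $\beta b$. Put
$$C=\frac{\beta}{(1+\delta)L},\qquad w(X)=\frac{c(X)}{Cb},\qquad K=\kappa(\beta b),\qquad \Lambda=1+\lceil\log_2\beta\rceil,$$
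$$q(b,\beta)=L+\frac{nL^2}{\beta^2}+\frac{L^2\nu(b)}\beta+\frac{L\sqrt{nK}}\beta .$$

The solution $S$ starts as the longest prefix, in order of increasing cost, with $w(S)\le\delta L$. This prefix has fewer than $K$ elements, so every other element has $w(e)>\delta L/K$. Let $a_i=2^i\delta L/K$. Partition the elements outside the prefix that cost at most $b$ into classes
$$U_i=\{e:a_{i-1}<w(e)\le a_i\},\qquad n_i=|U_i|,\qquad i\ge1.$$
From now on $i$ ranges over the nonempty classes. These have $a_i<2$, so there are $O(\log 2n)$ of them.

For integers $0\le t\le\log_2L$, define
$$s=\frac{\min\{C^2,\,C\sqrt{n/K}\}}{2^{18}\Lambda^2},\qquad m_i=\frac{\delta}{32\Lambda}\min\Big\{\beta^2,\frac1{a_i}\Big\},$$
$$s_{i,t}=\min\{2^ts,m_i,n_i\},\qquad \phi_{i,t}=\frac{2^tn_i}{s_{i,t}},\qquad Z=\sum_{i,t}\phi_{i,t}.$$

The random set $\mathrm{Sample}(i,m)$ contains each element of $U_i\setminus S$ independently with probability $\min\{1,m/n_i\}$. The normalized gain at the current $S$ is
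$$g(X)=\frac{f(X|S)}{T-f(S)}\in[0,1].$$
To **offer** $X$ means to add it to $S$ if $g(X)\ge w(X)$.

> **Algorithm 1: $\mathrm{Test}(b,\beta)$**
>
> Initialize $S$ as above, and return $S$ as soon as $f(S)\ge(1-\epsilon)T$. Otherwise fail if there are no classes, or after $A\Lambda^3q(b,\beta)$ steps, where $A=A(\delta)$ is a sufficiently large constant. Each step is one of the following, chosen uniformly.
>
> 1. **Mixed step.** Offer $W=\bigcup_i\mathrm{Sample}(i,m_i)$.
> 2. **Bulk step.** Choose class $i$ with probability $2^{-i}$, doing nothing with the remaining probability. Choose $m$ uniformly from $\mathcal M=\{2^j:0\le j\le2\Lambda\}$. Offer $\mathrm{Sample}(i,m)$.
> 3. **Search step.** Choose $(i,t)$ with probability $\phi_{i,t}/Z$ and draw $X=\mathrm{Sample}(i,s_{i,t})$. Repeat $2\Lambda$ times: split $X$ in two by independent fair coins and keep a part of larger gain. Offer the final $X$.

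Algorithm 2 finds a suitable guess. It accepts a lower bound $\lambda\le\mathsf{opt}$, which may be $0$. After replacing $\delta$ by $(1+\delta)^{1/3}-1$, we may assume $\alpha\ge(1+\delta)^3L$. A **trial of order $j$** consists of $j+3$ independent runs of Test, and succeeds if any run returns a set.

> **Algorithm 2: Main algorithm**
>
> *Phase 1: Pre-processing*
>
> 1. Read and store $V$, and sort it by cost. Find the shortest feasible prefix $S^0$ by binary search, and let $e^*$ be its last element.
> 2. Put $\ell^*=\max\{\lambda,c(e^*)\}$ and $\beta_0=\alpha/(1+\delta)$. The *guesses* are $2^j\ell^*$ for $0\le j\le\lceil\log_2n\rceil$. Let $Q$ be the minimum of $q(b,\beta_0)$ over the guesses.
>
> *Phase 2: Bracketing*
>
> 3. Let $\ell$ and $u$ be the smallest and largest guesses with $q(\cdot,\beta_0)\le Q$. Run trials at $(u,\beta_0)$ and $(\ell,\beta_0)$. The $j$th trial of this phase has order $j$.
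> 4. If the trial at $u$ succeeds, and either the trial at $\ell$ fails or $\ell=\ell^*$, keep the set found at $u$ and go to line 6.
> 5. If all guesses have $q(\cdot,\beta_0)\le Q$, return $S^0$. Otherwise double $Q$ and go to line 3.
>
> *Phase 3: Refinement*
>
> 6. Let $N\ge0$ be the least integer with $(2/3)^N\ln(u/\ell)\le\ln(1+\delta)$.
> 7. For $j=N,\dots,1$, put $\gamma_j=(u/\ell)^{1/3}$ and run a trial of order $j$ at $(\gamma_j\ell,\gamma_j\beta_0)$. On success, keep its set and put $u\leftarrow\gamma_j^2\ell$. On failure, put $\ell\leftarrow\gamma_j\ell$.
> 8. Return the last set kept.

**Theoretical Analysis.**

**Theorem 1.** *Fix $\delta\in(0,1]$. Let $0<\epsilon<1$, $(1+\delta)L\le\alpha\le n$ and $0\le\lambda\le\mathsf{opt}$. Put*
$$b_*=\max\{\lambda,\mathsf{opt}_\epsilon/\alpha\},\qquad k_*=\min\{\kappa(\mathsf{opt}),n/\alpha\},$$
$$Q^*=\frac{nL^2}{\alpha^2}+\frac{L^2\nu(b_*)}\alpha+L\sqrt{\frac{nk_*}\alpha}.$$
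*Algorithm 2 uses one pass and $O(n)$ memory, and always returns a set $S$ with $f(S)\ge(1-\epsilon)T$. With probability at least $3/4$, both of the following hold:*

- *$c(S)\le\alpha\,\mathsf{opt}$;*
- *the number of queries is $O(Q^*\log^{O(1)}(2\alpha))$.*

The algorithm does not need to know $b_*$ or $k_*$. Three special cases are worth recording.

| Setting | Queries |
|---|---|
| General costs, $\lambda=0$ | $\tilde O(n/\alpha)$ |
| Unit costs, $\lambda=0$ | $\tilde O\big(n/\alpha^2+n/(\alpha+\mathsf{opt}_\epsilon)+\sqrt{n\,\mathsf{opt}/\alpha}\big)$ |
| Unit costs, $\lambda=k\le\mathsf{opt}\le2k$ | $\tilde O\big(n/\alpha^2+n/(\alpha k)+\sqrt{nk/\alpha}\big)$ |

We first analyze one step of Test. Fix the current $S$, with $f(S)<(1-\epsilon)T$. The *yield* of a random set $X$ is $\mathbb E[g(X)\mathbf 1\{g(X)\ge w(X)\}]$. Clearly
$$\mathbb E\,g(X)\le\mathbb E\,w(X)+\mathrm{yield}(X).\tag{2}$$
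Put $y=\max\{1,sK/(2n)\}$. The definition of $s$ and the bound $K\le2n$ give
$$y\le\max\{1,s\}\le\beta^2,\qquad sy\le\frac{C^2}{2^{18}\Lambda^2}.\tag{3}$$

Call $S$ **quiet** if $\mathrm{yield}(W)\le\delta/8$, and $\mathrm{yield}(\mathrm{Sample}(i,m))\le a_iy$ for all $i$ and all $m\in\mathcal M$.

Fix $(i,t)$ and write $a=a_i$. Let $m^*$ be the least power of two exceeding $y$, so that $m^*\in\mathcal M$, and put $h=4m^*a\le8ya$. Define
$$\Gamma(G)=h\,g(G)+\sum_{e\in G:\ g(e)\ge h}g(e)^2 .$$
Call $G\subseteq U_i\setminus S$ **good** if $|G|\le\beta^2$ and $\Gamma(G)\le2^tC^2a^2/(256\Lambda)$. Subsets of good sets are good.

**Lemma 1.** *If $S$ is quiet, then $G=\mathrm{Sample}(i,s_{i,t})$ is good with probability at least $1/2$.*

*Proof.* If $s_{i,t}\le1/8$, then $G$ is empty with probability at least $7/8$. So assume $s_{i,t}>1/8$, and put $\bar s=2^ts\ge s_{i,t}$. By (3), $y\le8\bar s$.

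We first bound the number of elements of large gain. Take $m\in\mathcal M$ with $m>y$, and let $N_m$ count the elements of $U_i\setminus S$ with $g(e)\ge4ma$. Let $X=\mathrm{Sample}(i,m)$ and $p=\min\{1,m/n_i\}$. Then $X$ contains one of these elements with probability at least $\frac12\min\{1,pN_m\}$.

Condition on the first such element of $X$ in a fixed order. The expected number of other elements of $X$ is at most $m$. So with conditional probability at least $1/2$ we have $|X|\le2m+1$, and then $g(X)\ge4ma\ge w(X)$. Since $S$ is quiet,
$$ay\ge\mathrm{yield}(X)\ge ma\min\{1,pN_m\}.$$
Thus $pN_m\le y/m<1$. If $p=1$, this forces $N_m=0$. In either case,
$$N_m\le n_iy/m^2.\tag{4}$$

By (4), $G$ contains an element of gain at least $4\cdot4^\Lambda a$ with probability at most $s_{i,t}y/16^\Lambda\le1/16$. The remaining gains that are at least $h$ lie in at most $2\Lambda$ intervals $[4ma,8ma)$. By (4), each interval contributes at most $64a^2y\bar s$ in expectation to the sum in $\Gamma(G)$.

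Next let $m$ be the least member of $\mathcal M$ with $m\ge s_{i,t}$. Then $m\le8\bar s$, so monotonicity and (2) give
$$h\,\mathbb E\,g(G)\le8ya(ma+ay)\le128a^2y\bar s .$$

Hence $\Gamma(G)$, with the gains of at least $4\cdot4^\Lambda a$ omitted from the sum, has expectation at most $256\Lambda a^2y\bar s$. By Markov's inequality, with probability at least $3/4$ it is at most $1024\Lambda a^2y\bar s$. By (3), this is at most $2^tC^2a^2/(256\Lambda)$.

Finally, $\Pr[|G|>\beta^2]\le m_i/\beta^2\le1/32$. The three failure probabilities sum to less than $1/2$. ∎

For $o\in U_i\setminus S$, define the random variable $x_o=g(o|W-o)$, with $W$ as in the mixed step. Put $d_t=2^tC/(1+\delta)\ge1$.

**Lemma 2.** *If $S$ is quiet, a search step of type $(i,t)$ adds exactly $\{o\}$ with probability at least*
$$\frac{s_{i,t}}{4n_i}\Pr[x_o\ge d_tw(o)].$$

*Proof.* Generate $W$ and the initial sample $G$ from common independent uniform variables, one per element. An element is included when its variable is below its inclusion probability. Since $s_{i,t}\le m_i$, we have $G\subseteq W$.

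The events "$x_o\ge d_tw(o)$" and "$G-o$ is good" are nondecreasing in these variables, and neither depends on the variable of $o$. By Harris's inequality and Lemma 1, they hold together with $o\in G$ with probability at least
$$\frac{s_{i,t}}{2n_i}\Pr[x_o\ge d_tw(o)].$$
Fix such $G$ and $W$. It suffices to show that the step adds $\{o\}$ with probability at least $1/2$. Since $w(o)>a/2$, we have $x_o\ge2^tCa/4$, and therefore
$$\Gamma(G-o)\le x_o^2/(16\Lambda).$$

Let $X\subseteq G-o$ and let $Y$ be a uniformly random subset of $X$. Submodularity gives $\sum_{e\in Y}g(e|Y-e)\le g(Y)$ and $g(e|Y-e)\le g(e)$. Separating the elements with $g(e)<h$ from the others, the Efron–Stein inequality yields
$$\operatorname{Var}g(Y)\le\frac12\,\mathbb E\sum_{e\in Y}g(e|Y-e)^2\le\frac12\Gamma(G-o).\tag{5}$$

Toss all splitting coins in advance. Let $X_j$ consist of the elements of $G-o$ whose first $j$ coins agree with those of $o$. If $o$ survives until round $j$, the parts compared are $X_j+o$ and $X_{j-1}\setminus X_j$. Since $X_j\subseteq W-o$, we have $g(X_j+o)\ge g(X_j)+x_o$. So $o$ can be lost in round $j$ only if
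$$g(X_{j-1}\setminus X_j)-g(X_j)\ge x_o .$$

Given $X_{j-1}$, both sets on the left are uniformly random subsets of it. The difference thus has mean zero, and variance at most $2\Gamma(G-o)$ by (5). Chebyshev's inequality bounds the probability of this event by $1/(8\Lambda)$. Over all $2\Lambda$ rounds, $o$ is lost with probability at most $1/4$.

Also, $\Pr[X_{2\Lambda}\ne\emptyset]\le\beta^24^{-\Lambda}\le1/4$. So with probability at least $1/2$ the final set is $\{o\}$. It is accepted because $g(o)\ge x_o\ge w(o)$. ∎

**Lemma 3.** *$\mathrm{Test}(b,\beta)$ makes $O(\Lambda^4q(b,\beta))$ queries, and any set it returns costs at most $\beta b$. If $\mathsf{opt}\le b$, it returns a set with probability at least $1/2$.*

*Proof.* Write $q=q(b,\beta)$. Each step makes $O(\Lambda)$ queries, which gives the query bound.

Let $\Psi=1+\ln\frac{T-f(S)}{\epsilon T}$ while $f(S)<(1-\epsilon)T$, and let $\Psi=0$ afterwards. Initially $\Psi\le L$. Accepting $X$ lowers $\Psi$ by at least $g(X)\ge w(X)$. Indeed, the drop is $-\ln(1-g(X))$, except at the acceptance that reaches the target, where it is at least $1$. Hence $w(S)\le\delta L+L$ throughout, which means $c(S)\le\beta b$.

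Now suppose $\mathsf{opt}\le b$. Then every element of $O\setminus S$ belongs to a class, and $Cw(O)\le1$. The potential
$$\Phi=Cw(O\setminus S)+\Psi/L$$
lies in $[0,2]$ and never increases. Let $\Delta$ be its expected decrease in one step. We show that $\Delta=\Omega(1/(\Lambda^3q))$. Note that $n/s=O(\Lambda^2q)$.

**Case 1: $S$ is not quiet.** If $\mathrm{yield}(W)>\delta/8$, then $\Delta\ge\delta/(24L)$. Otherwise some bulk sample has yield above $a_iy$, and
$$\Delta\ge\frac13\cdot\frac{2^{-i}}{2\Lambda+1}\cdot\frac{a_iy}L=\frac{\delta y}{3(2\Lambda+1)K}\ge\frac{\delta s}{18\Lambda n}.$$
Both bounds suffice.

**Case 2: $S$ is quiet.** The $a_i$ grow geometrically and are below $2$, so $\sum_i\min\{\beta^2a_i,1\}\le4\Lambda$. Thus $\mathbb E\,w(W)\le\sum_im_ia_i\le\delta/8$, and (2) gives $\mathbb E\,g(W)\le\delta/4$.

By submodularity, $\sum_{o\in O\setminus S}x_o\ge g(O|W)=1-g(W)$. The terms with $x_o<d_0w(o)$ total at most $1/(1+\delta)\le1-\delta/2$. Therefore
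$$\sum_{o\in O\setminus S}\mathbb E\big[x_o\mathbf 1\{x_o\ge d_0w(o)\}\big]\ge\delta/4.\tag{6}$$

Adding $\{o\}$ lowers $\Phi$ by at least $r_o=Cw(o)+g(o)/L$. Suppose $x_o\ge d_0w(o)$, and take the largest available $t$ with $x_o\ge d_tw(o)$. If $t$ is not the last index, then $x_o<2^{t+1}Cw(o)$. If it is the last index, then $2^t>L/2$, while $x_o\le g(o)$. In both cases $2^tr_o\ge x_o/2$.

The events in Lemma 2 are disjoint for different $o$, so that lemma and (6) give
$$\Delta\ge\frac1{3Z}\sum_{o\in O\setminus S}\sum_t\frac{2^tr_o}4\Pr[x_o\ge d_tw(o)]\ge\frac\delta{96Z}.$$
It remains to bound $Z$. Using $\sum_in_ia_i\le2\nu(b)/C$ and (1),
$$Z\le\sum_{i,t}\Big(\frac{n_i}s+\frac{2^tn_i}{m_i}+2^t\Big)\le\frac{\Lambda n}s+\frac{64L\Lambda}\delta\Big(\frac n{\beta^2}+\frac{2\nu(b)}C\Big)+O(L\log2n)=O(\Lambda^3q).$$

In both cases $\Delta=\Omega(1/(\Lambda^3q))$. The total decrease of $\Phi$ is at most $2$, so without the step limit the expected number of steps is $O(\Lambda^3q)$. Markov's inequality completes the proof. ∎

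*Proof of Theorem 1.* The claims about passes, memory and utility follow from the description. Every feasible set contains $e^*$ or a later element, and $c(S^0)\le nc(e^*)$. Hence $\ell^*\le\mathsf{opt}\le n\ell^*$.

Call a trial *erroneous* if it fails although its guess is at least $\mathsf{opt}$. By Lemma 3, some trial is erroneous with probability at most $2\sum_{j\ge1}2^{-j-3}=1/4$. Assume from now on that none is.

**Approximation guarantee.** Once all guesses are included, line 4 applies, so line 5 never returns $S^0$. On entering Phase 3, we have $\ell\le\mathsf{opt}$ and the kept set costs at most $\beta_0u$. Each round preserves both properties and multiplies $\ln(u/\ell)$ by $2/3$. At the end,
$$c(S)\le\beta_0(1+\delta)\ell\le\alpha\,\mathsf{opt}.$$

**Query complexity.** We have $Q^*\ge L$ and $\kappa(2\alpha\,\mathsf{opt})=O(\alpha k_*)$. Consequently $q(b,\beta_0)=O(Q^*)$ whenever $b_*/2\le b\le2\,\mathsf{opt}$.

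Let $b^+$ be the least guess that is at least $\mathsf{opt}$. Let $b^-$ be the largest guess below $\mathsf{opt}_\epsilon/\alpha$, or $\ell^*$ if there is none. Both lie in $[b_*/2,2\,\mathsf{opt}]$.

Once $Q\ge\max\{q(b^+,\beta_0),q(b^-,\beta_0)\}$, we have $u\ge\mathsf{opt}$, so the trial at $u$ succeeds. Moreover, either $\ell=\ell^*$, or $\beta_0\ell<\mathsf{opt}_\epsilon$ and the trial at $\ell$ must fail. Thus Phase 2 ends with $Q=O(Q^*)$. All values of $q(\cdot,\beta_0)$ are within a factor $O(\alpha)$ of each other, so this phase runs $O(\log2\alpha)$ trials. By Lemma 3, their total cost is within the claimed bound.

In Phase 3 the interval $[\ell,u]$ only shrinks. The monotonicity of $\nu$ and $\kappa$ therefore gives
$$q(\gamma_j\ell,\gamma_j\beta_0)\le L+2Q/\gamma_j .$$
The minimality of $N$ gives $\ln\gamma_j\ge\frac13(3/2)^{j-1}\ln(1+\delta)$. Since also $u/\ell\le2n$, the queries of this phase number
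$$O\Big(\sum_{j=1}^N(j+3)\Big(L+\frac Q{\gamma_j}\Big)\log^4(2\gamma_j\alpha)\Big)=O\big(Q^*\log^4(2\alpha)+L\log^6(2n)\big).$$
By (1), the last term and the $O(\log2n)$ queries of Phase 1 are also within the claimed bound. ∎

## 5 Lower Bounds

The following bounds allow randomization, unlimited computation and unlimited memory.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $\alpha\ge1$, and let $k\ge1$ be an integer with $\alpha k\le2^{-16}n$.*

*(a) Suppose an algorithm makes at most $Q$ queries and, on every unit-cost instance with $k\le\mathsf{opt}\le2k$, returns an $(\alpha,1-\epsilon)$-bicriteria solution with probability at least $3/4$. Then*
$$Q=\Omega\Big(\frac n{\alpha k}+\frac1{\log n}\Big(\frac n{\alpha^2}+\sqrt{\frac{nk}\alpha}\Big)\Big).$$

*(b) Suppose $k>2\alpha$, and an algorithm given no estimate of $\mathsf{opt}$ returns such a solution with probability at least $3/4$ on every unit-cost instance. If, on $f(S)=\min\{|S|,k\}$ with $T=k$, it stops within $Q$ queries with probability at least $3/4$, then $Q=\Omega(n/k)$.*

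Part (a) matches the last row of the table. Part (b) shows that the larger middle term in the second row cannot be avoided in general.

*Proof.* **The term $n/(\alpha k)$.** Fix a set $D$ of $k$ elements and choose $o\notin D$ uniformly. Put $T=9$ and
$$f(S)=\frac{|S\cap D|}k+8\min\Big\{1,\frac{|S\setminus D|}{8\alpha k}+\mathbf 1\{o\in S\}\Big\}.$$
Then $\mathsf{opt}=k+1$. A set of size at most $2\alpha k$ that omits $o$ has value at most $3<T/2$.

Compare the run with the run in which the indicator is deleted. An answer can differ only if the query contains $o$ and has fewer than $8\alpha k$ elements outside $D$. The success probability is therefore at most $(8\alpha kQ+2\alpha k)/(n-k)$. This gives $Q=\Omega(n/(\alpha k))$, and in particular $Q\ge1$.

**The other two terms.** Put
$$p=\min\Big\{1,\sqrt{\frac n{\alpha^3k}}\Big\}\ge\frac1\alpha,\qquad M=\frac n{\alpha^2p}=\max\Big\{\frac n{\alpha^2},\sqrt{\frac{nk}\alpha}\Big\}.$$
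Suppose for contradiction that $Q\le c_0M/\ln n$, for a sufficiently small constant $c_0$.

Let $H$ contain each element independently with probability $p$. Let $P$ contain each element of $H$ independently with probability $\rho=32k/(pn)\le1/2$. Put
$$R=2\sqrt{\ln n},\qquad\mu=\frac1{72\alpha p},\qquad\tau=\frac\mu R .$$
With independent standard Gaussians $z_e$ and $z'_e$, define
$$v_e=n^{-2}(R+z'_e)+\mathbf 1\{e\in H\}(\mu+\tau z_e)+\mathbf 1\{e\in P\}.$$
The instance is $f(S)=\sum_{e\in S}v_e$ with $T=2k$.

Call it *valid* if $|P|\ge2k$ and all the Gaussians lie in $[-R,R]$. By Chebyshev's inequality and the Gaussian tail bound, this has probability at least $0.9$. In a valid instance all weights lie in $[0,2]$ and those in $P$ are at least $1$, so $k\le\mathsf{opt}\le2k$.

Run the algorithm on invalid instances too, with at most $Q$ queries and arbitrary behavior where it is undefined. Fix its random choices so that the instance is valid and the output $S$ is correct with probability at least $2/3$.

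Let $\theta=12\alpha pk$. On a valid instance,
$$f(S)\le\tfrac13+2\mu|S\cap H|+|S\cap P|,\qquad2\mu\theta=k/3.$$
A correct output has $f(S)\ge k$ and $|S|\le2\alpha k$. So validity and correctness imply one of two events:

- $E_1$: the instance is valid, $|S|\le2\alpha k$, and $|S\cap H|\ge\theta$.
- $E_2$: $|S\cap H|<\theta$ and $|S\cap P|\ge k/3$.

Both bounds below use a consequence of rotation invariance. If a standard Gaussian vector is measured along adaptively chosen orthonormal directions, then each measurement is standard Gaussian given the earlier ones.

*Bounding $E_1$.* The event is impossible if $p=1$. So assume $p<1$, in which case $\theta=12M$.

We may assume that the algorithm asks exactly $Q$ linearly independent queries. Orthonormalize their indicator vectors in order, and let $Y\in\mathbb R^Q$ list the inner products with $v$. The output is a function of $Y$.

Because of the terms $n^{-2}z'_e$, the conditional density of $Y$ given $H$ is at most $(n^2/\sqrt{2\pi})^Q$. On valid instances, $Y\in[-2\sqrt n,2\sqrt n]^Q$. For a fixed set of size at most $2\alpha k$, the expected intersection with $H$ is at most $\theta/6$. By the Chernoff bound, the intersection reaches $\theta$ with probability at most $2^{-\theta}$. Integrating over $Y$ gives, for small $c_0$,
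$$\Pr[E_1]\le n^{3Q}2^{-\theta}\le n^{-3}.$$

*Bounding $E_2$.* Condition on $H$ and $z'$. Orthonormalize the restrictions of the queries to $H$, obtaining vectors $\xi_1,\dots,\xi_Q$, where a dependent query gives the zero vector.

For $e\in H$, let $D_e$ be the Kullback–Leibler divergence of the transcript law given $e\notin P$ from its law given $e\in P$. Fix $P-e$ and the earlier answers. If $\xi_j\ne0$, the $j$th measurement is Gaussian with variance $\tau^2$ under both laws, and the means differ by $\xi_j(e)$. The chain rule, convexity of the divergence, and $\rho\le1/2$ give
$$D_e\le\frac1{2\tau^2}\,\mathbb E\Big[\sum_j\xi_j(e)^2\,\Big|\,e\notin P\Big]\le\frac1{\tau^2}\,\mathbb E\sum_j\xi_j(e)^2 .$$
Hence $\sum_{e\in H}D_e\le Q/\tau^2$.

Let $S'=S\cap H$ if this set has fewer than $\theta$ elements, and let $S'=\emptyset$ otherwise. Pinsker's inequality gives
$$\Pr[e\in S'\mid e\in P]\le\Pr[e\in S'\mid e\notin P]+\sqrt{D_e/2}\le2\Pr[e\in S']+\sqrt{D_e/2}.$$
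Multiply by $\rho$, sum over $e\in H$, apply Cauchy–Schwarz, and remove the conditioning. This gives
$$\mathbb E|S'\cap P|\le2\rho\theta+\frac{\rho\sqrt{pnQ}}\tau=\frac{768\alpha k^2}n+32\cdot144\,k\sqrt{\frac{Q\ln n}M}\le\frac k{30}$$
for small $c_0$. By Markov's inequality, $\Pr[E_2]\le1/10$.

Thus $\Pr[E_1\cup E_2]<2/3$, a contradiction. This proves (a).

**Part (b).** Choose $o$ uniformly. Let $f_o(S)=k$ if $o\in S$, and $f_o(S)=f(S)$ otherwise. With threshold $k$, this instance has optimum $1$. Since $\alpha<k/2$, a correct output has at most $\alpha$ elements and contains $o$.

Only a query of size below $k$ that contains $o$ distinguishes $f_o$ from $f$. The algorithm therefore fails on $f_o$ with probability at least $3/4-(Qk+\alpha)/n$. This must be at most $1/4$, so $Q=\Omega(n/k)$. ∎

## 6 Conclusion

Allowing a larger cost factor in MSC can reduce the number of queries quadratically. For unit costs and an optimum known within a factor of two, the query complexity is $n/\alpha^2+n/(\alpha k)+\sqrt{nk/\alpha}$ up to powers of $\log(n/\epsilon)$, throughout the common range of Theorems 1 and 2. For general costs and $1/n\le\epsilon\le1/2$, a randomized algorithm attains the guarantee of StrMSC with $\tilde O(\epsilon n)$ queries and the same memory bound.

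Our constants are large, and we have not evaluated the algorithm experimentally. It remains open to determine the exact logarithmic factors, and to decide whether the quadratic saving is possible with few passes and memory close to the size of the solution.
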